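\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Root-$n$ inference for longitudinal outcomes in electronic health records without a model for the observation process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A laboratory value enters an electronic health record only when a patient visits and a test is ordered. Both steps may depend on unmeasured health status, giving informative presence (IP) and informative observation (IO). Existing joint models for IP and IO require a parametric law for the latent frailty and a parametric model for test ordering. We show that neither is needed. The visits made after a measurement give unbiased estimates of functions of the frailty, whatever the reason for the measurement, and we use them to correct a least squares estimator of exposure effects. The estimator is asymptotically normal, with a consistent sandwich variance, when recording depends in an unspecified way on the frailty, time-varying covariates and the visit history. If only first measurements are used, recording may also depend on earlier results. The frailty law is unspecified and may be degenerate, and censoring may depend on the frailty. We also find exactly how far the link between the frailty and the random effects can be relaxed. For bounded frailties, root-$n$ estimation is possible at every visit rate if and only if the link is an entire function of growth $\exp\{o(|z|^2)\}$. For a completely unknown link, a sieve version of the estimator remains consistent.
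\end{abstract}

\section{Introduction}

Electronic health records (EHR) linked to biobanks hold repeated laboratory measurements on large cohorts. They are widely used to estimate how a genetic or social exposure shifts a biomarker. These measurements are not collected by design: the patient must come to the clinic, and a clinician must then order the test. When the first step is related to the biomarker, one speaks of \textit{informative presence} (IP). When the second is, one speaks of \textit{informative observation} (IO). Either can bias an estimated exposure effect.

Joint models address IP by letting a latent frailty drive both the visit rate and the random effects of the biomarker (Liang et al., 2009). Du et al.\ (2024) added a model for test ordering and proved that the resulting estimator, EHRJoint, is asymptotically normal. Their theorem requires a gamma frailty with positive variance, a linear link from the frailty to the random effects, noninformative censoring, and a logistic observation model in baseline covariates. They leave open the extension to time-varying observation covariates and to latent variables shared by all three processes. Yang et al.\ (2026) made this extension with a Gaussian latent variable and a probit observation model.

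In both papers, and in the latent class model of Anthopolos et al.\ (2021), validity rests on a correct parametric description of test ordering. Such a description is hard to supply. Orders reflect unrecorded clinical impressions, local habits, the time since the last test and its result.

This paper has two aims. The first is to remove the observation model altogether. Given the frailty, the visits that follow a measurement are unaffected by the selection that produced it. They therefore serve as an unbiased proxy for the frailty among measured patients, however those patients were chosen. Theorem~\ref{thm1} uses this fact to obtain root-$n$ inference for the parameter of Du et al.\ (2024) with no observation model, no frailty distribution, no lower bound on the frailty variance, and frailty-dependent censoring. The second aim is to settle the role of the link. Theorem~\ref{thm2} shows that the class of links allowed in Theorem~\ref{thm1} cannot be enlarged. Theorem~\ref{thm3} shows that, under a positivity condition, consistency needs no link model at all.

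Section 2 sets out the framework, reviews the closest methods, and presents the estimator and its limit distribution. Section 3 examines what happens when the modeling assumptions are dropped. Section 4 gives recommendations and limitations. Proofs are in Supplementary Sections S1--S7.

\section{Methods}

\subsection{Framework}

We observe $n$ independent and identically distributed patients on $(0,\tau]$, and omit the patient index when possible. Let $C\le\tau$ be the censoring time and $\eta>0$ an unobserved frailty with law $G$ and mean one.

The \textbf{visiting process} $N(t)$ counts visits up to time $t$. With baseline covariates $W$ and an unspecified baseline function $\Lambda_0$, its mean is
\begin{equation}\label{visit}
\E[dN(t)\mid W,\eta,C]=I(t\le C)\,\eta\exp(\gamma^\top W)\,d\Lambda_0(t).
\end{equation}

The \textbf{observation process} $R(t)$ equals one if the biomarker is measured at a visit at time $t$, and zero otherwise. We call such a measurement a \textit{record}. No model will be specified for $R$.

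The \textbf{longitudinal process} is
\begin{equation}\label{outcome}
Y(t)=\beta_0(t)+\beta^\top X(t)+b^\top Z(t)+\epsilon(t),\qquad \E b=0,
\end{equation}
where $\beta_0$ is an unknown function, $b$ is a vector of random effects and $\epsilon$ is an error process. The target is the population effect $\beta$. We call $\eta\mapsto\E(b\mid\eta)$ the \textit{link}. The symbol $\cX$ collects $W$, the paths of $X$ and $Z$, and any other covariate paths external to the visits.

\subsection{Existing approaches}

\noindent\textbf{Joint models for IP.} Liang et al.\ (2009) combine \eqref{visit} and \eqref{outcome} with a gamma frailty and the link $\E(b\mid\eta)=\theta(\eta-1)$. Sun et al.\ (2007) allow an unspecified frailty law and informative censoring with a latent intercept, and Zhao et al.\ (2012) also leave the link of that intercept unspecified. Zhou et al.\ (2013) remove the distributional assumption and noninformative censoring from the model of Liang et al. Thus these two relaxations are known when every visit yields a record. Those methods model the intensity of the measurement times, and cannot simply be applied to the records under IO. If a visit is recorded with probability $\pi(\eta)$, the records have frailty $\eta\pi(\eta)$, and the link is generally not linear in that variable. Chen et al.\ (2015) avoid an intensity model through a pairwise likelihood, under a different outcome model and a separability condition on the sampling mechanism.

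\noindent\textbf{EHRJoint.} Du et al.\ (2024) add to the model of Liang et al.\ a logistic regression of $R(t)$ on observed baseline covariates. They replace $\eta$ by its gamma posterior mean given the visit count. Their Theorem 1 gives asymptotic normality of $(\widehat\beta,\widehat\theta)$ when $\sigma_\eta^2=\Var(\eta)>0$.

\noindent\textbf{GIVEHR.} Yang et al.\ (2026) take $\eta$ lognormal, $b$ Gaussian with mean linear in $\log\eta$, and $R(t)$ from a probit mixed model whose random effects depend on $\log\eta$. They also give a modified algorithm for dependence on past recording indicators. Their limit theory requires $\sigma_\eta^2>0$ and a negligible error in a Laplace approximation to the posterior of $\log\eta$.

\subsection{Our proposal}

\subsubsection{Model specification and assumptions}

Fix a grid $0=s_0<s_1<\dots<s_L\le\tau$ with $L\ge2$, and write $\Lambda_k=\Lambda_0(s_k)$. Let $c$ be the largest grid point not exceeding $C$, and let $t^+$ be the smallest grid point not below $t$. Let $Q(t)$ count the records used in the analysis. We use only records with $t^+<c$, so that each is followed by a complete grid cell. By default $dQ(t)=I(t^+<c)R(t)\,dN(t)$. Let $\cF_t$ be generated by $(\eta,C,\cX)$, the visits up to $t$, and the times and values of the records counted by $Q$ up to $t$.

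Let $\cE$ be the class of entire functions $f$, real on the real line, such that
\[
\text{for every }\delta>0,\qquad \sup_{z\in\mathbb C}|f(z)|\,e^{-\delta|z|^2}<\infty .
\]
It contains all polynomials, all exponentials $e^{\kappa z}$, and their sums and products.

\begin{assumption}\label{A1}
For $0\le k<l\le L$, on $\{C\ge s_l\}$, the count $N(s_l)-N(s_k)$ given $\cF_{s_k}$ is Poisson with mean $\eta\exp(\gamma^\top W)(\Lambda_l-\Lambda_k)$.
\end{assumption}

\begin{assumption}\label{A2}
The residual $r(t)=Y(t)-\beta_0(t)-\beta^\top X(t)-\E(b\mid\eta)^\top Z(t)$ satisfies $\E\int f(t,\eta,C,\cX)\,r(t)\,dQ(t)=0$ for every bounded measurable $f$.
\end{assumption}

\begin{assumption}\label{A3}
The event $\{C\ge s_1\}$ is independent of $\eta$, and $\E(\eta\mid W,C\ge s_1)=1$.
\end{assumption}

\begin{assumption}\label{A4}
$\E(b\mid\eta)=\Theta\{g(\eta)-\bar g\}$, where $g=(g_1,\dots,g_d)^\top$ consists of known members of $\cE$, $\bar g=\E g(\eta)$, and $\Theta$ is an unknown matrix.
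\end{assumption}

The model of Du et al.\ (2024), with the conditionally Poisson visits on which their posterior formula relies, is a special case with $g(z)=z$. Assumption~\ref{A3} restricts dropout only in the first cell. After $s_1$, censoring may depend on $\eta$ in any way.

Assumption~\ref{A2} says that being measured does not shift the mean of $Y(t)$ among patients with the same frailty, covariates and follow-up. To see its scope, suppose the following hold given $(\eta,C,\cX)$. The visits form a Poisson process with mean \eqref{visit}. The pair $(b,\epsilon)$ has mean $(\E(b\mid\eta),0)$. Finally, $N$, $(b,\epsilon)$ and some unobserved random element $\xi$ are mutually independent. The element $\xi$ may hold a clinician's preferences or the random effects of an observation model. Assumptions~\ref{A1} and~\ref{A2} then hold in each of three cases.
\begin{itemize}
\item[(a)] $R(t)$ is \textit{any} measurable function of $t,\eta,C,\cX,\xi$ and the visits up to $t$. Indeed, $(N,Q)$ is then conditionally independent of $(b,\epsilon)$, and $Q$ up to time $t$ involves no later visit. This includes the observation models of EHRJoint and GIVEHR.
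\item[(b)] $R(t)$ may also depend on earlier \textit{recorded values}, and $Q$ keeps only the first record. There are no earlier values before that record, so this reduces to (a).
\item[(c)] $N$ counts only a labeled class of reference encounters. Records may also come from other encounters, with times chosen as in (a) or (b). The same argument applies, because $Q$ need not be a subprocess of $N$.
\end{itemize}

\subsubsection{Parameter estimation and inference}

Put $\theta=\operatorname{vec}(\Theta)$ and $\vartheta=(\beta^\top,\theta^\top)^\top$, and define the latent regressors
\[
B(t)=\{g(\eta)-\bar g\}\otimes Z(t),\qquad D(t)=\{X(t)^\top,B(t)^\top\}^\top .
\]
Then $Y(t)=\beta_0(t)+D(t)^\top\vartheta+r(t)$. If $\eta$ were observed, least squares on the records would be valid under any selection allowed by Assumption~\ref{A2}. We therefore estimate the terms of the least squares equations without bias.

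For an entire function $f(z)=\sum_jf_jz^j$, an integer $k\ge0$ and $\mu>0$, let
\[
\cT f(k,\mu)=\sum_{j=0}^k f_j\,(k)_j\,\mu^{-j},\qquad (k)_j=k(k-1)\cdots(k-j+1).
\]
If $K$ is Poisson with mean $\mu\eta$, then $\E\,\cT f(K,\mu)=f(\eta)$. For a record at time $t$, take the \textit{future} count and its exposure,
\[
K(t)=N(c)-N(t^+),\qquad \mu(t)=\exp(\gamma^\top W)\{\Lambda_0(c)-\Lambda_0(t^+)\}.
\]
Regard the entries of $D(t)$ and $D(t)D(t)^\top$ as functions of $\eta$. Apply $\cT$ to them at $\{K(t),\mu(t)\}$, and call the results $\widetilde D(t)$ and $\widetilde S(t)$. For the linear link, this replaces $\eta$ by $K/\mu$ and $\eta^2$ by $K(K-1)/\mu^2$.

The construction is a corrected score in the sense of Stefanski (1989) and Nakamura (1990), with a Poisson surrogate as in Li et al.\ (2004). The use of later periods to handle feedback goes back to the sequential moment restrictions of Chamberlain (1992).

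The nuisance parameter is $\psi=(\rho_2,\dots,\rho_L,\gamma_0,\gamma,\bar g)$, where $\rho_k=\Lambda_k/\Lambda_{k-1}$ and $e^{\gamma_0}=\Lambda_1$. Write $\bar\rho(s_k)=\rho_2\cdots\rho_k$, with $\bar\rho(s_1)=1$. Following Wang et al.\ (2001) for the first two lines below, we solve $\sum_i\Psi_i(\psi)=0$, where $\Psi$ stacks
\begin{equation}\label{first}
\begin{aligned}
&I(C\ge s_k)\{N(s_k)-\rho_kN(s_{k-1})\},\qquad k=2,\dots,L,\\
&I(C\ge s_1)\,(1,W^\top)^\top\{N(c)/\bar\rho(c)-\exp(\gamma_0+\gamma^\top W)\},\\
&I(C\ge s_1)\big[\cT g\{N(c),\,\exp(\gamma_0+\gamma^\top W)\bar\rho(c)\}-\bar g\big].
\end{aligned}
\end{equation}

It remains to remove $\beta_0(t)$. Centering at risk-set averages would require the intensity of the records, which we do not model. We instead compare records of different patients taken at nearly the same time, as in pairwise difference estimation (Powell et al., 1989; Honor\'e and Powell, 2005). Divide $(0,\tau]$ into $J$ bins of equal length. Let $\Delta_J(t,s)=J/\tau$ if $t$ and $s$ share a bin, and zero otherwise. For $i\ne l$, define
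\[
u_{il}(\vartheta,\psi)=\iint\Delta_J(t,s)\Big[\widetilde D_i(t)\{Y_i(t)-Y_l(s)\}-\{\widetilde S_i(t)-\widetilde D_i(t)\widetilde D_l(s)^\top\}\vartheta\Big]dQ_i(t)\,dQ_l(s).
\]
The estimating function is linear in $\vartheta$:
\begin{equation}\label{EE}
U_n(\vartheta,\psi)=\frac1{n(n-1)}\sum_{i\ne l}u_{il}(\vartheta,\psi),\qquad U_n(\vartheta,\widehat\psi)=\widehat h-\widehat H\vartheta .
\end{equation}
The matrix $\widehat H$ is symmetric. Let $\widehat H^{+}$ be its generalized inverse after eigenvalues smaller than $n^{-1/4}$ in absolute value are set to zero.

\begin{algorithm}[H]
\caption{Future-visit correction (FVC)}
\begin{algorithmic}[1]
\STATE Obtain $\widehat\psi$ by solving the three lines of \eqref{first} in order.
\STATE Compute $\widetilde D$ and $\widetilde S$ at $\widehat\psi$ for each record counted by $Q$.
\STATE Form $\widehat h$ and $\widehat H$ in \eqref{EE}, and set $\widehat\vartheta=\widehat H^{+}\widehat h$.
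\STATE Set $\widehat M=n^{-1}\sum_i\widehat\phi_i\widehat\phi_i^\top$, where, with everything evaluated at $(\widehat\vartheta,\widehat\psi)$,
\[
\widehat\phi_i=\frac1{n-1}\sum_{l\ne i}(u_{il}+u_{li})-(\partial_\psi U_n)\Big(\frac1n\sum_l\partial_\psi\Psi_l\Big)^{-1}\Psi_i .
\]
\end{algorithmic}
\end{algorithm}

Within a bin, each sum over pairs is a product of totals minus diagonal terms. The cost of Step 3 is therefore linear in the number of records.

To state the regularity conditions, let $\nu$ be the \textit{record measure}, $\nu f=\E\int f(t)\,dQ(t)$. Let $\mu_->0$ be smaller than the essential infimum of $e^{\gamma^\top W}\min_k(\Lambda_k-\Lambda_{k-1})$. Let $g_a^\#$ be the power series of $g_a$ with its coefficients replaced by their absolute values, and write $(1+\sum_ag_a^\#)^2=\sum_ja_jz^j$. For an interval $I\subset(0,\tau]$, define the envelopes
\[
\Gamma=\{1+N(c)\}\sum_j(1+j)^2a_j\,(N(c))_j\,\mu_-^{-j},\qquad e(I)=\Gamma\int_I\{1+|Y(t)|\}\,dQ(t).
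\]
\begin{itemize}
\item[(C1)] $X$, $Z$ and $W$ are bounded, $0=\Lambda_0(0)<\Lambda_1<\dots<\Lambda_L$, $\PP(C\ge s_L)>0$, $\Var(W\mid C\ge s_1)$ is nonsingular, and $\beta_0$ has bounded variation.
\item[(C2)] $\E\Gamma^2<\infty$, and for some $M_0<\infty$, $\E\{e(I)\,e((0,\tau])\}\le M_0|I|$ for all intervals $I$.
\item[(C3)] If $u^\top X(t)+v^\top B(t)$ equals a nonrandom function of $t$ almost everywhere under $\nu$, then $u=0$ and $v^\top B(t)=0$ almost everywhere under $\nu$.
\end{itemize}

Section S1 gives simple sufficient conditions. In cases (a) and (b), with a bounded baseline intensity and a second moment bound on $Y$, (C2) holds for polynomial links whenever $\eta$ has all moments, as gamma and lognormal frailties do. It holds for every link in $\cE$ when $\eta$ is bounded. Condition (C3) holds if $X$ is not collinear with time and every frailty value can be recorded. No smoothness in $t$ or $\eta$ is required of the recording probability.

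By (C2), the record times have a bounded density $p(t)$ under $\nu$. Let $\bar D(t)$ and $\Var_t(D)$ be the mean and variance of $D(t)$ under $\nu$ given $t$, and put
\[
H=\int_0^\tau p(t)^2\Var_t(D)\,dt .
\]
Let $\Pi$ be the orthogonal projection onto the range of $H$, and $H^+$ its Moore--Penrose inverse. With $\vartheta^\circ=\Pi\vartheta$, define
\[
\phi^0=\int p(t)\Big[\widetilde D\,(Y-\beta_0)-\widetilde S\vartheta^\circ-\bar D\,(Y-\beta_0-\widetilde D^\top\vartheta^\circ)\Big](t)\,dQ(t),\qquad
\phi=\phi^0-\Xi\,(\E\,\partial_\psi\Psi)^{-1}\Psi ,
\]
where $\Xi=\lim_{J\to\infty}\E\,\partial_\psi u_{12}(\vartheta^\circ,\psi)$. Let $M=\E\phi\phi^\top$.

\begin{theorem}\label{thm1}
Suppose Assumptions \ref{A1}--\ref{A4} and (C1)--(C3) hold, $J/\sqrt n\to\infty$ and $J/n\to0$. Then $\Pi$ leaves the $\beta$-coordinates unchanged, and
\[
\sqrt n\,\Pi(\widehat\vartheta-\vartheta)=\frac1{\sqrt n}\sum_{i=1}^nH^+\phi_i+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\,H^+MH^+).
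\]
Moreover, $\widehat H^+\widehat M\widehat H^+\to H^+MH^+$ in probability. In particular, $\sqrt n(\widehat\beta-\beta)$ is asymptotically normal whether or not $\sigma_\eta^2>0$. If $H$ is nonsingular, the conclusion holds for all of $(\widehat\beta,\widehat\theta)$.
\end{theorem}

One may take $J=\lceil n^{2/3}\rceil$. For linear links, the Poisson assumption can also be dropped, and several latent factors can be allowed.

\begin{corollary}\label{cor1}
Suppose there are $d$ classes of visits $N^1,\dots,N^d$, with a vector $\eta=(\eta_1,\dots,\eta_d)^\top$ of mean-one frailties and $\E(b\mid\eta)=\Theta(\eta-\mathbf 1)$. Replace Assumptions \ref{A1} and \ref{A3} by $\E(\eta\mid W,C\ge s_1)=\mathbf 1$ and the mean model
\[
\E\{N^a(s_k)-N^a(s_{k-1})\mid\cF_{s_{k-1}}\}=\eta_a\mu_k^a\quad\text{on }\{C\ge s_k\},\qquad \mu_k^a=e^{\gamma_a^\top W}(\Lambda_k^a-\Lambda_{k-1}^a).
\]
Let $\zeta_k$ have entries $\{N^a(s_k)-N^a(s_{k-1})\}/\mu_k^a$, and use only records followed by at least two complete cells. In $\widetilde D$ and $\widetilde S$, replace $\eta$ by the average of $\zeta_k$ over those cells, and $\eta\eta^\top$ by the average of $\zeta_k\zeta_l^\top$ over $k\ne l$. Solve the first two lines of \eqref{first} for each class. Then Theorem~\ref{thm1} holds under Assumption~\ref{A2} and (C1)--(C3), with $\bar g=\mathbf 1$ and $\Gamma=\{1+\sum_aN^a(c)\}^2$.
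\end{corollary}

\section{Evaluation of the assumptions}

\noindent\underline{\textbf{Setting A: EHRJoint outside its parametric model}}

A new estimator is needed for Theorem~\ref{thm1}, because EHRJoint is inconsistent under the weaker assumptions. Let $X=Z=A$ be an independent Bernoulli$(1/2)$ exposure. Take $C=\tau$, $\gamma=0$, $\Lambda_0(\tau)=\lambda$, $\beta_0=0$ and $\E(b\mid\eta)=\theta(\eta-1)$. Let each visit be recorded independently with probability $\pi(\eta)$. Let $m$ and $v>0$ be the mean and variance of the law proportional to $\eta\pi(\eta)G(d\eta)$. Section S5 shows that the asymptotic bias of EHRJoint for $\beta$ is
\begin{equation}\label{bias}
\theta\,\frac{m(m-1)-v}{m+\lambda v}.
\end{equation}
For a gamma frailty with $\pi(\eta)=e^{-\kappa\eta}$, this equals $-\theta\kappa\sigma_\eta^2/\{1+(\kappa+\lambda)\sigma_\eta^2\}$. For a lognormal frailty with constant $\pi$, it equals $-\theta\sigma_\eta^4/\{1+\lambda\sigma_\eta^2(1+\sigma_\eta^2)\}$. Theorem~\ref{thm1} applies in both cases.

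\medskip
\noindent\underline{\textbf{Setting B: Which links permit root-$n$ estimation}}

Fix a law $G$ on $(0,\infty)$ with a Lebesgue density, mean one and finite variance. Fix a known function $g\in L^2(G)$ that is not almost everywhere constant. For $\lambda>0$, define a family $\mathcal P(\lambda)$ as follows.

Follow-up is $C=\tau=1$, and visits are Poisson with rate $\lambda\eta$. The exposure $A$ is an independent Bernoulli$(1/2)$ variable, and
\[
Y(t)=A\{\beta+g(\eta)-\E g(\eta)\}+\epsilon(t),
\]
with independent standard normal errors at the records. An unobserved indicator $S$, independent of the visits given $\eta$, has $\PP(S=1\mid\eta)=\pi(\eta)$. The biomarker is measured at every visit if $S=1$, and at none if $S=0$. The unknowns are $\beta\in[-1,1]$, a measurable $\pi$ with values in $[1/4,3/4]$, and the frailty law $G'$, which has mean one and satisfies $1/2\le dG'/dG\le3/2$. Every member of $\mathcal P(\lambda)$ satisfies Assumptions \ref{A1}--\ref{A3}.

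\begin{theorem}\label{thm2}
(i) If $G$ has bounded support and $g\in\cE$, then for every $\lambda>0$ the estimator of Algorithm 1, with grid $\{0,1/2,1\}$ and $J$ as in Theorem~\ref{thm1}, satisfies
\[
\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P(\lambda)}P\big(\sqrt n\,|\widehat\beta-\beta|>x\big)=0 .
\]
(ii) If $g$ does not agree $G$-almost everywhere with a member of $\cE$, then for all sufficiently small $\lambda$, every sequence of estimators $\widetilde\beta$ and every $x>0$,
\[
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P(\lambda)}P\big(\sqrt n\,|\widetilde\beta-\beta|>x\big)\ge\tfrac12 .
\]
If $g$ does not agree $G$-almost everywhere with any entire function, this holds for every $\lambda>0$.
\end{theorem}

Thus, for bounded frailties, $\beta$ is root-$n$ estimable at every visit rate exactly when $g$ has a version in $\cE$. The boundary is not one of ordinary smoothness: the link $1-e^{-\eta}$ is allowed, while $\eta/(1+\eta)$ is not. The logarithmic link of GIVEHR is excluded at every visit rate. For that link, no method attains the root-$n$ rate once the frailty law and the observation process are left free, even with Gaussian outcomes and a known link coefficient.

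\medskip
\noindent\underline{\textbf{Setting C: A completely unknown link}}

Now let $m(\eta)=\E(b\mid\eta)$ be any function that is square integrable under both $G$ and $\nu$. Fix $0<\kappa\le\mu_-$. Compute $\widehat H$ and $\widehat h$ with the working basis
\[
g_a(z)=\exp\{-\kappa(1+1/a)z/2\},\qquad a=1,\dots,d_n,\quad d_n=\lceil\log n\rceil .
\]
Let $\widehat\vartheta$ minimize $\vartheta^\top\widehat H\vartheta-2\vartheta^\top\widehat h$ over $|\vartheta|\le d_n$. We replace (C3) by a positivity condition.
\begin{itemize}
\item[(C4)] Under $\nu$, the law of $(t,X,Z,\eta)$ is at least $\nu_0(dt,dx,dz)\,w(\eta)G(d\eta)$, where $\E\{1/w(\eta)\}<\infty$ and no $u^\top x$ with $u\ne0$ is a function of $t$ almost everywhere under $\nu_0$.
\end{itemize}

\begin{theorem}\label{thm3}
Suppose Assumptions \ref{A1}--\ref{A3}, (C1) and (C4) hold, and (C2) holds with $\Gamma=1+N(c)$. If $J\to\infty$ and $J/n\to0$, then $\widehat\beta\to\beta$ in probability.
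\end{theorem}

Suppose $\eta$ is independent of $(C,\cX)$, all records are used, and the recording probability is at least $\pi_0(\eta)$. Then one may take $w(\eta)=\eta\pi_0(\eta)$. For a lognormal frailty, $1/w$ is integrable when $\pi_0$ is constant. It is also integrable when $\pi_0$ is a probit function of the standardized log frailty with slope below one in absolute value. In such cases Theorem~\ref{thm3} gives consistency under the GIVEHR model without using its link, its distributional assumptions or a Laplace approximation.

\section{Conclusion and Recommendations}

When informative selection acts through the visit frailty, exposure effects can be estimated at the root-$n$ rate without describing how tests are ordered. Table~\ref{tab} compares the available results.

\begin{table}[ht]
\centering\footnotesize
\caption{Assumptions and conclusions of joint modeling results.}\label{tab}
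\begin{tabular}{lllll}
\toprule
Method & Observation process & Frailty law & Link & Conclusion\\
\midrule
Zhou et al.\ (2013) & every visit recorded & unspecified & linear & root-$n$ normal\\
EHRJoint & logistic, free of $\eta$ & gamma, $\sigma_\eta^2>0$ & linear & root-$n$ normal\\
GIVEHR & probit mixed model & lognormal, $\sigma_\eta^2>0$ & logarithmic & root-$n$ normal\\
FVC, Theorem \ref{thm1} & unspecified & unspecified & basis in $\cE$ & root-$n$ normal\\
FVC, Theorem \ref{thm3} & unspecified & unspecified & unknown & consistent\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{\underline{Which records to use}}

If test ordering does not respond to earlier results, all records followed by a complete cell can be used. If it does, the first record of each patient should be used. If results also prompt extra visits, $N$ should be restricted to a class of encounters that does not respond to them.

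\medskip
\noindent\textbf{\underline{The choice of link}}

A low-dimensional basis of polynomials or decreasing exponentials keeps root-$n$ inference available. By Theorem~\ref{thm2}, a link outside $\cE$ needs further assumptions, such as those of GIVEHR, to guarantee that rate. For this reason Theorem~\ref{thm1} does not contain the normality theorem of Yang et al.\ (2026).

\medskip
\noindent\textbf{\underline{Limitations and extensions}}

Assumption~\ref{A2} excludes selection on the part of the biomarker that the frailty does not explain. Some restriction of this kind is unavoidable. In Setting B, shifting the exposure effect of patients with $S=0$ changes $\beta$ and leaves the data unchanged.

The limit in Theorem~\ref{thm1} holds at each fixed law, and we do not claim uniformity as $\sigma_\eta^2\to0$. We also make no efficiency claim. FVC may be less precise than a correctly specified parametric method, and we have not studied its finite-sample behavior. Optimal weighting, and the use of later records when testing responds to results, remain open.

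\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Anthopolos, R., Wei, Y. and Chen, Q. (2021). Modeling heterogeneity and missing data of multiple longitudinal outcomes in electronic health records. arXiv:2103.11170.
\item Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. \textit{J. Bus. Econ. Statist.} 10, 20--26.
\item Chen, Y., Ning, J. and Cai, C. (2015). Regression analysis of longitudinal data with irregular and informative observation times. \textit{Biostatistics} 16, 727--739.
\item Du, J., Shi, X. and Mukherjee, B. (2024). A new statistical approach for joint modeling of longitudinal outcomes measured in electronic health records with clinically informative presence and observation processes. arXiv:2410.13113.
\item Honor\'e, B. E. and Powell, J. L. (2005). Pairwise difference estimators for nonlinear models. In \textit{Identification and Inference for Econometric Models}. Cambridge University Press.
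\item Li, L., Palta, M. and Shao, J. (2004). A measurement error model with a Poisson distributed surrogate. \textit{Statist. Med.} 23, 2527--2536.
\item Liang, Y., Lu, W. and Ying, Z. (2009). Joint modeling and analysis of longitudinal data with informative observation times. \textit{Biometrics} 65, 377--384.
\item Nakamura, T. (1990). Corrected score function for errors-in-variables models. \textit{Biometrika} 77, 127--137.
\item Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. \textit{Econometrica} 57, 1403--1430.
\item Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \textit{Comm. Statist. Theory Methods} 18, 4335--4358.
\item Sun, J., Sun, L. and Liu, D. (2007). Regression analysis of longitudinal data in the presence of informative observation and censoring times. \textit{J. Amer. Statist. Assoc.} 102, 1397--1406.
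\item van der Vaart, A. W. (1991). On differentiable functionals. \textit{Ann. Statist.} 19, 178--204.
\item van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\item Wang, M.-C., Qin, J. and Chiang, C.-T. (2001). Analyzing recurrent event data with informative censoring. \textit{J. Amer. Statist. Assoc.} 96, 1057--1065.
\item Yang, C.-H., Shi, X. and Mukherjee, B. (2026). Joint modeling of longitudinal EHR data with shared random effects for informative visiting and observation processes. arXiv:2602.15374.
\item Zhao, X., Tong, X. and Sun, L. (2012). Joint analysis of longitudinal data with dependent observation times. \textit{Statist. Sinica} 22, 317--336.
\item Zhou, J., Zhao, X. and Sun, L. (2013). A new inference approach for joint models of longitudinal data with informative observation and censoring times. \textit{Statist. Sinica} 23, 571--593.
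\end{list}

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Below, $\lesssim$ denotes an inequality up to a constant that does not depend on $n$ or $J$, and $O_i$ denotes the data of patient $i$.

\section{Poisson inversion and sufficient conditions}

\begin{lemma}\label{L1}
Let $f=\sum_jf_jz^j$ be entire, with real coefficients.
\begin{itemize}
\item[(i)] If $K$ is Poisson with mean $\mu\eta$, then $\E\,\cT f(K,\mu)=f(\eta)$.
\item[(ii)] $f\in\cE$ if and only if, for every $\delta>0$, $|f_j|\le C_\delta\,\delta^j/\sqrt{j!}$ for some $C_\delta$ and all $j$.
\item[(iii)] If $f\in\cE$ and $\mu,\delta>0$, then $|\cT f(k,\mu)|\le C_{\mu,\delta}\,\delta^k\sqrt{k!}$ for all $k$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\E(K)_j=(\mu\eta)^j$ and $\sum_j|f_j|\eta^j<\infty$, so Fubini's theorem applies.

(ii) Suppose $|f(z)|\le C\exp(\varepsilon|z|^2)$. Cauchy's estimate on the circle $|z|^2=j/(2\varepsilon)$ gives
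\[
|f_j|\le C\{2\varepsilon\exp(1)/j\}^{j/2}\le C\{2\varepsilon\exp(1)\}^{j/2}/\sqrt{j!}.
\]
Conversely, the coefficient bound and the Cauchy--Schwarz inequality give
\[
|f(z)|\le C_\delta\Big(\sum_j2^{-j}\Big)^{1/2}\Big\{\sum_j(2\delta^2|z|^2)^j/j!\Big\}^{1/2}=\sqrt2\,C_\delta\exp(\delta^2|z|^2).
\]

(iii) By (ii), for every $x>0$,
\[
|\cT f(k,\mu)|\lesssim\sum_{j\le k}\frac{(k)_j\,x^j}{\sqrt{j!}}
=\sqrt{k!}\sum_{j\le k}\binom kj^{1/2}\frac{x^j}{\sqrt{(k-j)!}}
\le\sqrt{k!}\,(\sqrt2\,x)^k\sum_{l\ge0}\frac{x^{-l}}{\sqrt{l!}} .
\]
The last series is finite. Take $x=\delta/\sqrt2$.
\end{proof}

\noindent\textbf{Sufficient conditions for (C2).} Assume (C1). Suppose that, given $(\eta,C,\cX)$, $N$ is a Poisson process with mean \eqref{visit} and bounded $\lambda_0=\Lambda_0'$. Suppose also that the records are a subset of the visits, and that $\sup_t\E\{Y(t)^2\mid\eta,C,\cX,N,Q\}$ is bounded by a polynomial $P_0(\eta)$.

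Given $(\eta,C,\cX,N(c))$ with $c\ge s_1$, the expected number of visits in $I\cap(0,c]$ is at most $N(c)|I|\sup\lambda_0/\Lambda_1$. The conditional Cauchy--Schwarz inequality therefore gives
\[
\E\{e(I)\,e((0,\tau])\}\lesssim|I|\;\E\big[\{1+P_0(\eta)\}\,\Gamma^2N(c)^2\big].
\]
If $g$ is polynomial, $\Gamma$ is a polynomial in $N(c)$. This expectation and $\E\Gamma^2$ are then finite when $\eta$ has all moments. For general $g_a\in\cE$, Lemma~\ref{L1}(ii) shows that $\sum_j(1+j)^2a_jz^j\in\cE$. By Lemma~\ref{L1}(iii), $\Gamma^2\lesssim\delta^{N(c)}N(c)!$ for every $\delta>0$. Both expectations are then finite when $\eta$ is bounded.

\medskip
\noindent\textbf{Sufficient conditions for (C3).} Suppose that $G$ is absolutely continuous with respect to the conditional law of $\eta$ given $(t,X,Z)$ under $\nu$. Suppose also that no $u^\top X$ with $u\ne0$ is a function of $t$ under $\nu$. If $u^\top X+v^\top B=f(t)$ under $\nu$, then for almost every $(t,X,Z)$ this identity holds for $G$-almost every $\eta$. Integrating against $G$ gives $u^\top X=f(t)$. Hence $u=0$, $f=0$ and $v^\top B=0$.

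In the model of Du et al.\ (2024), the conditional law is $\eta\,G(d\eta)$, so only the non-collinearity condition is needed.

\section{Estimation of the nuisance parameter}

Given $\cF_0$, on $\{C\ge s_k\}$, the count $N(s_k)$ is Poisson with mean $\eta\exp(\gamma_0+\gamma^\top W)\bar\rho(s_k)$. With Assumption~\ref{A3} and Lemma~\ref{L1}(i), this gives $\E\Psi=0$ at the true $\psi$.

Near the true $\psi$, every exposure $\mu$ at which $\cT$ is evaluated exceeds $\mu_-$ and has bounded derivatives. The coefficients of $1$, $g_a$ and $g_ag_{a'}$ are dominated by $(a_j)$. Differentiating $\mu^{-j}$ twice costs a factor of at most a constant times $(1+j)^2$. Since also $K(t)\le N(c)$, on this neighborhood
\begin{equation}\label{env}
\Psi,\ \widetilde D(t),\ \widetilde S(t)\text{ and their first two derivatives in }\psi\text{ are }\lesssim\Gamma .
\end{equation}

The matrix $\E\,\partial_\psi\Psi$ is block triangular. Up to sign, its diagonal blocks are
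\[
\E\{I(C\ge s_k)N(s_{k-1})\},\qquad \E\{I(C\ge s_1)e^{\gamma_0+\gamma^\top W}(1,W^\top)^\top(1,W^\top)\},\qquad \PP(C\ge s_1)I_d .
\]
All are nonsingular by (C1).

We use Theorems 5.41 and 5.42 of van der Vaart (1998). They concern a mean-zero, square integrable, twice continuously differentiable estimating function with nonsingular expected Jacobian and locally dominated second derivatives. They state that a consistent sequence of roots exists, and that any such sequence has the usual linear expansion. Here the root is unique with probability tending to one. Indeed, the first and third lines of \eqref{first} are linear in their own parameters, and the second sums to the gradient of a strictly concave function. Hence
\begin{equation}\label{psi}
\widehat\psi-\psi=-(\E\,\partial_\psi\Psi)^{-1}\,\frac1n\sum_i\Psi_i+o_p(n^{-1/2}).
\end{equation}

\section{Moment identities and sums over pairs}

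Call a process $f(t)$, computed from one patient's data, a \textit{mark} if $|f(t)|\lesssim\Gamma\{1+|Y(t)|\}$. Since $\Gamma\ge1$, we have $e((0,\tau])\ge1$ whenever $e(I)>0$. So (C2) gives $\E e(I)\le M_0|I|$. Consequently, for every mark, $\E\{f(t)\,dQ(t)\}=f^*(t)\,dt$ for a bounded function $f^*$.

\begin{lemma}\label{L2}
At the true parameters, for almost every $t$,
\[
\widetilde D^*=p\bar D,\qquad \widetilde S^*=p\{\Var_t(D)+\bar D\bar D^\top\},\qquad (Y-\widetilde D^\top\vartheta)^*=p\beta_0,\qquad(\widetilde DY-\widetilde S\vartheta)^*=p\bar D\beta_0 .
\]
\end{lemma}

\begin{proof}
Consider the records in $(s_{k-1},s_k]$. Their times, their values, their covariates and $c$ are $\cF_{s_k}$-measurable. They share the count $K=N(c)-N(s_k)$ and the exposure $\mu$. By Assumption~\ref{A1}, $K$ given $\cF_{s_k}$ is Poisson with mean $\mu\eta$.

Apply Lemma~\ref{L1}(i) to the nonnegative series $\sum_ja_jz^j$. This gives $\nu\{(1+|Y|)(1+|D|^2)\}\lesssim\E e((0,\tau])<\infty$, which justifies the integrations below. Apply it next to the entries of $D$ and $DD^\top$, and sum over $k$. For every bounded nonrandom $f(t)$, and for $y=1$ or $y=Y(t)$, we obtain
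\[
\nu(fy\widetilde D)=\nu(fyD),\qquad \nu(fy\widetilde S)=\nu(fyDD^\top).
\]
This proves the first two identities. For the others, use $Y-D^\top\vartheta=\beta_0+r$. Assumption~\ref{A2} gives $\nu(fr)=0$ and, by truncation and dominated convergence, $\nu(fDr)=0$.
\end{proof}

\begin{lemma}\label{L3}
Let $f$ and $k$ be scalar marks, and let $v_{il}=\iint\Delta_J(t,s)f_i(t)k_l(s)\,dQ_i(t)\,dQ_l(s)$. Suppose $J\to\infty$ and $J/n\to0$.
\begin{itemize}
\item[(i)] $\E v_{12}^2\lesssim J$ and $\E v_{12}\to\int f^*k^*\,dt$.
\item[(ii)] $|\E(v_{12}\mid O_1)|\lesssim e_1((0,\tau])$, and $\E(v_{12}\mid O_1)\to\int f_1k^*\,dQ_1$ in $L^2$. The same holds with the two marks and the two patients interchanged.
\item[(iii)] The average $V_n$ of $v_{il}$ over $i\ne l$ has variance $\lesssim1/n$. With $\chi_i=\int(f_ik^*+k_if^*)\,dQ_i$,
\[
V_n-\E v_{12}=\frac1n\sum_i(\chi_i-\E\chi_i)+o_p(n^{-1/2}).
\]
\end{itemize}
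The constants in the inequalities depend only on $M_0$, $\tau$ and the constants bounding the marks.
\end{lemma}

\begin{proof}
For bins $I$ and $I'$, put $q_{II'}=\E\{e(I)e(I')\}$. By (C2), $q_{II'}\le M_0\tau/J$ and $\sum_{I,I'}q_{II'}\le M_0\tau$. By independence of patients,
\[
\E v_{12}^2\lesssim(J/\tau)^2\sum_{I,I'}q_{II'}^2\le M_0^2J .
\]

Let $\mathcal A_J$ be the operator that averages a function over each bin. Then $\E(v_{12}\mid O_1)=\int f_1\,\mathcal A_Jk^*\,dQ_1$, which gives the bound in (ii). The operator $\mathcal A_J$ is a contraction on $L^2(0,\tau)$ and converges to the identity on continuous functions. Hence $\delta_J=|\mathcal A_Jk^*-k^*|\to0$ in $L^2(0,\tau)$. By the Cauchy--Schwarz inequality and (C2),
\[
\E\Big(\int\delta_J\,de\Big)^2\le\E\Big\{e((0,\tau])\int\delta_J^2\,de\Big\}\le M_0\int\delta_J^2\,dt\to0 .
\]
This proves (ii), and taking expectations completes (i).

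In the Hoeffding decomposition of $V_n$, the degenerate part has variance $\lesssim\E v_{12}^2/n^2\lesssim J/n^2=o(1/n)$. The linear part is handled by (ii), which proves (iii).
\end{proof}

\section{Proofs of Theorem \ref{thm1} and Corollary \ref{cor1}}

\noindent\textbf{Step 1: The null space.} A vector $x$ satisfies $Hx=0$ exactly when $x^\top D(t)$ is a function of $t$ under $\nu$. By (C3), such a vector has zero $\beta$-coordinates and satisfies $x^\top D=0$ under $\nu$. Thus $\Pi$ leaves the $\beta$-coordinates unchanged, and $D^\top\vartheta=D^\top\vartheta^\circ$ under $\nu$. Lemma~\ref{L2} therefore holds with $\vartheta^\circ$ in place of $\vartheta$. From now on we take $\vartheta=\vartheta^\circ$.

\medskip
\noindent\textbf{Step 2: The estimating function.} Write the integrand of $u_{il}$ as
\[
(\widetilde D_iY_i-\widetilde S_i\vartheta)\cdot1-\widetilde D_i\cdot(Y_l-\widetilde D_l^\top\vartheta).
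\]
By \eqref{env}, each factor is a mark. Lemma~\ref{L2} gives
\[
\E u_{12}=\iint\Delta_J(t,s)\,p(t)\bar D(t)\,p(s)\{\beta_0(t)-\beta_0(s)\}\,dt\,ds .
\]
The functions $p$ and $p\bar D$ are bounded. The oscillations of $\beta_0$ over the bins sum to at most its total variation. Hence $|\E u_{12}|\lesssim1/J=o(n^{-1/2})$.

By Lemmas~\ref{L2} and~\ref{L3}(ii), $\E(u_{12}+u_{21}\mid O_1)$ converges in $L^2$ to
\[
\int\Big\{p\,(\widetilde DY-\widetilde S\vartheta)+p\bar D\beta_0-\widetilde D\,p\beta_0-p\bar D\,(Y-\widetilde D^\top\vartheta)\Big\}dQ_1=\phi_1^0 .
\]
It follows that $\E\phi^0=0$ and $\E|\phi^0|^2<\infty$. By Lemma~\ref{L3}(iii),
\[
U_n(\vartheta,\psi)=n^{-1}\sum_i\phi_i^0+o_p(n^{-1/2}).
\]

\medskip
\noindent\textbf{Step 3: The estimated nuisance parameter.} The process $Q$ does not depend on $\psi$. Let $E_{il}=\iint\Delta_J\,de_i\,de_l$. By \eqref{env}, the first two derivatives of $u_{il}$ in $(\vartheta,\psi)$ are $\lesssim E_{il}$ near the true value. By Lemma~\ref{L3}, the average of $E_{il}$ over pairs is $O_p(1)$.

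Each entry of $\partial_\psi u_{il}$ is a finite sum of kernels covered by Lemma~\ref{L3}. So $\Xi$ exists, and $\partial_\psi U_n(\vartheta,\psi)\to\Xi$ in probability. A second-order Taylor expansion and \eqref{psi} give
\begin{equation}\label{Uexp}
\widehat h-\widehat H\vartheta=\frac1n\sum_i\phi_i+o_p(n^{-1/2}).
\end{equation}
In the same way, $\widehat H=H_J+O_p(n^{-1/2})$, where by Lemmas~\ref{L2} and~\ref{L3}(i)
\[
H_J=\tfrac12\,\E\iint\Delta_J(t,s)\{D_1(t)-D_2(s)\}\{D_1(t)-D_2(s)\}^\top dQ_1(t)\,dQ_2(s)\ \to\ H .
\]

\medskip
\noindent\textbf{Step 4: Inversion.} By Step 1, the null space of $H$ is contained in that of $H_J$. Since $H_J\to H$, the two null spaces coincide for large $J$. Then $\Pi=H_JH_J^+$, and $H_J^+$ is bounded.

By Weyl's inequality, $\operatorname{rank}(H)$ eigenvalues of $\widehat H$ converge to the positive eigenvalues of $H$, and the others are $O_p(n^{-1/2})$. With probability tending to one, the threshold $n^{-1/4}$ removes exactly the latter. Therefore $\widehat H^+\to H^+$ in probability. The orthogonal projection $\widehat\Pi=\widehat H^+\widehat H$ satisfies $(I-\widehat\Pi)\widehat H=O_p(n^{-1/2})$, and so
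\[
(I-\widehat\Pi)\Pi=(I-\widehat\Pi)\{\widehat H+(H_J-\widehat H)\}H_J^+=O_p(n^{-1/2}).
\]
Since $\vartheta=\Pi\vartheta$,
\[
\widehat\vartheta-\vartheta=\widehat H^+(\widehat h-\widehat H\vartheta)-(I-\widehat\Pi)\Pi\vartheta=O_p(n^{-1/2}).
\]
Multiply this identity by $\Pi$. The last term becomes $O_p(n^{-1})$, because
\[
\Pi(I-\widehat\Pi)\Pi=\{(I-\widehat\Pi)\Pi\}^\top(I-\widehat\Pi)\Pi .
\]
Also $\Pi\widehat H^+\to H^+$ in probability. The stated expansion now follows from \eqref{Uexp}, and the normal limit from the central limit theorem.

\medskip
\noindent\textbf{Step 5: The variance estimator.} It suffices to show that $n^{-1}\sum_i|\widehat\phi_i-\phi_i|^2\to0$ in probability. At the true parameters and given $O_i$, the terms $u_{il}+u_{li}$, $l\ne i$, are independent and identically distributed. By Lemma~\ref{L3}(i), their average differs from its conditional mean by $O(J/n)$ in mean square. That conditional mean tends to $\phi_i^0$ in $L^2$ by Step 2.

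Substituting $(\widehat\vartheta,\widehat\psi)$ changes the average by at most a constant times
\[
\big(|\widehat\vartheta-\vartheta|+|\widehat\psi-\psi|\big)\,\frac1{n-1}\sum_{l\ne i}E_{il}.
\]
The last factor has bounded second moment, by Lemma~\ref{L3}(i) and (ii). Finally, the two estimated Jacobians are consistent by Step 3 and \eqref{env}, and $\Psi_i$ is locally Lipschitz with a square integrable constant. This proves Theorem~\ref{thm1}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor1}.} Under the mean model, for complete cells $k<l$,
\[
\E(\zeta_k\mid\cF_{s_{k-1}})=\eta,\qquad \E(\zeta_k\zeta_l^\top\mid\cF_{s_{k-1}})=\E(\zeta_k\eta^\top\mid\cF_{s_{k-1}})=\eta\eta^\top .
\]
These identities replace Lemma~\ref{L1}(i) in the proof of Lemma~\ref{L2}. The first two lines of \eqref{first} use only conditional means, and the third is not needed. The bound \eqref{env} holds with the stated $\Gamma$. The Poisson law is used nowhere else, so Steps 1--5 apply unchanged. \hfill$\square$

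\section{Derivation of the bias formula}

In Setting A, the correction term of EHRJoint converges to a nonzero multiple of $A\{N(\tau)-\lambda\}$, and its centering term for $A$ converges to $1/2$. Unexposed patients have zero regressors and mean-zero outcomes. The limiting estimating equations are therefore the normal equations for regressing $Y$ on $1$ and $N(\tau)-\lambda$, over all records of exposed patients. The limit of the estimate of $\beta$ is the intercept.

At a record, $\eta$ has mean $m$ and variance $v$. The count $N(\tau)-1$ is conditionally Poisson with mean $\lambda\eta$. The slope is thus $\theta v/(m+\lambda v)$, and the intercept is
\[
\beta+\theta(m-1)-\frac{\theta v}{m+\lambda v}\,(1+\lambda m-\lambda)=\beta+\theta\,\frac{m(m-1)-v}{m+\lambda v}.
\]
In the gamma example, $m=(1+\sigma_\eta^2)/(1+\kappa\sigma_\eta^2)$ and $v=m\sigma_\eta^2/(1+\kappa\sigma_\eta^2)$. In the lognormal example, $m=1+\sigma_\eta^2$ and $v=m^2\sigma_\eta^2$. Substitution gives the two stated values.

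\section{Proof of Theorem \ref{thm2}}

\noindent\textbf{Part (i).} By Section S1, (C2) holds with the same constants throughout $\mathcal P(\lambda)$. Here $e^{\widehat\gamma_0}$ is the sample mean of $N(1/2)$, and $\widehat\rho_2$ is a ratio of two sample means. The estimate of $\bar g$ is a sample mean evaluated at these values. Chebyshev's inequality and \eqref{env} give $\widehat\psi-\psi=O_p(n^{-1/2})$ uniformly over the family.

Since $\beta_0=0$, we have $\E u_{12}=0$. The variance bound of Lemma~\ref{L3}(iii) and the Lipschitz bound of Step 3 then show that $\widehat h-\widehat H\vartheta$ and $\widehat H-H_J$ are $O_p(n^{-1/2})$ uniformly.

It remains to bound $H_J$ from below. On $(0,1/2]$, the density $p$ is a constant of at least $\lambda/4$, and the law of $D$ under $\nu$ does not depend on $t$. Hence $H_J=p^2\Var_t(D)\iint_{(0,1/2]^2}\Delta_J$, and the double integral tends to $1/2$.

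Under $\nu$, $A$ is independent of $\eta$, and the law of $\eta$ is at least a fixed multiple of $\eta\,G(d\eta)$. For $T=x_1+x_2\{g(\eta)-\bar g\}$,
\[
\Var_t(AT)\ge\tfrac14\E_t T^2\gtrsim\int T^2\,\eta\,G(d\eta)\gtrsim x_1^2+x_2^2 ,
\]
where $\E_t$ is the mean under $\nu$ given $t$. The last step holds because $g$ is not constant and $\bar g$ is bounded over the family. So the eigenvalues of $H_J$ are uniformly bounded away from zero for large $J$. It follows that $\widehat\vartheta-\vartheta=O_p(n^{-1/2})$ uniformly.

\medskip
\noindent\textbf{Part (ii).} The argument combines a two-point bound with the adjoint range criterion of van der Vaart (1991). Fix $\lambda$. Let $P_0$ have $G'=G$, $\pi=1/2$ and $\beta=0$. Let $\mathcal H$ be the space of bounded measurable $h$ with $\int h\,dG=\int\eta h\,dG=0$. Put
\[
p_k=P_0\{N(1)=k\},\qquad (Th)_k=\E_0\{h(\eta)\mid N(1)=k\},\qquad \|Th\|^2=\sum_kp_k(Th)_k^2 .
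\]
Consider the statement
\begin{equation}\label{adj}
\Big|\int gh\,dG\Big|\le C_\lambda\|Th\|\quad\text{for some }C_\lambda<\infty\text{ and all }h\in\mathcal H .
\end{equation}

\textit{If \eqref{adj} fails, the lower bound holds.} Given $x,\delta>0$, choose $h\in\mathcal H$ with $\|Th\|\le\delta$ and $\int gh\,dG\ge5x$. For $u=n^{-1/2}$, define $P_u$ by
\[
dG'=(1+uh/2)\,dG,\qquad \pi=\frac1{2+uh},\qquad\beta=\frac u2\int gh\,dG .
\]
For large $n$, $P_u\in\mathcal P(\lambda)$. Under $P_u$,
\[
\PP(S=1,\,d\eta)=\tfrac12\,G(d\eta),\qquad \PP(S=0,\,d\eta)=\tfrac12(1+uh)\,G(d\eta),\qquad \beta-\E g(\eta)=-\int g\,dG .
\]
So patients with $S=1$ have the same data distribution under $P_u$ and $P_0$. Patients with $S=0$ supply only $A$ and their visits, and the visit times given $N(1)$ are uniform under both laws.

Even if $S$ is revealed, the likelihood ratio for one patient is therefore $1+u(1-S)(Th)_{N(1)}$. The chi-squared divergence for one patient is $u^2\|Th\|^2/2$, and for $n$ patients it is at most $\exp(\delta^2/2)-1$.

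The two values of $\beta$ differ by more than $2x/\sqrt n$. Hence, for any estimator, the probabilities of $\sqrt n|\widetilde\beta-\beta|>x$ under $P_0$ and $P_u$ sum to at least $1-\{\exp(\delta^2/2)-1\}^{1/2}$. Letting $n\to\infty$ and then $\delta\to0$ proves the bound.

\textit{If \eqref{adj} holds, $g$ has an entire version.} The map $Th\mapsto\int gh\,dG$ is then well defined and bounded. By the Riesz representation theorem, there is a real sequence $(f_k)$ with $\sum_kp_kf_k^2<\infty$ such that, for all $h\in\mathcal H$,
\[
\int gh\,dG=\sum_kp_kf_k(Th)_k=\int Fh\,dG,\qquad F(z)=e^{-\lambda z}\sum_kf_k\frac{(\lambda z)^k}{k!}.
\]
The functional $h\mapsto\int(g-F)h\,dG$ on bounded functions vanishes whenever $\int h\,dG$ and $\int\eta h\,dG$ both vanish. It is therefore a linear combination of those two functionals. So $g-F$ is $G$-almost everywhere affine.

Because $G$ has mean one, $c_0=\int_{[1,\infty)}e^{-\lambda\eta}\,dG>0$, and $p_k\ge c_0\lambda^k/k!$. By the Cauchy--Schwarz inequality,
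\[
|F(z)|\le e^{\lambda|z|}\Big(\sum_k\frac{f_k^2\lambda^k}{k!}\Big)^{1/2}\Big(\sum_k\frac{\lambda^k|z|^{2k}}{k!}\Big)^{1/2}\lesssim\exp\big(\lambda|z|+\lambda|z|^2/2\big).
\]
Thus $g$ agrees almost everywhere with an entire function bounded by a constant times $\exp(\lambda|z|^2)$.

If $g$ has no entire version, \eqref{adj} must therefore fail for every $\lambda$. If $g$ has one, it is unique by the identity theorem, because $G$ has a density. If \eqref{adj} then holds for arbitrarily small $\lambda$, this version belongs to $\cE$. So when $g$ has no version in $\cE$, \eqref{adj} fails for all sufficiently small $\lambda$. \hfill$\square$

\section{Proof of Theorem \ref{thm3}}

\noindent\textbf{Step 1: The population criterion.} Each $g_a$ and each product $g_ag_{a'}$ has the form $e^{-xz}$ with $0<x\le2\mu_-$. For such a function, $\cT$ gives $(1-x/\mu)^K$. When $\mu\ge\mu_-$, this is bounded by one, and its derivative in $\mu$ is $\lesssim K$, uniformly in $x$.

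The visiting parameters are estimated at rate $n^{-1/2}$ as in Section S2. By Chebyshev's inequality, the largest error among the estimates of $\bar g_a$ is $O_p\{(d_n/n)^{1/2}\}$. The bounds in Lemma~\ref{L3} are uniform over the entries of $\widehat H$ and $\widehat h$. These two quantities therefore differ by $O_p(d_n^{3/2}n^{-1/2})$, in Euclidean norm, from their expectations at the true $\psi$.

For a candidate $\vartheta'=(\beta',\theta')$, put $m'=\Theta'(g-\bar g)$ and
\[
f(t)=(\beta-\beta')^\top X(t)+\{m(\eta)-m'(\eta)\}^\top Z(t).
\]
Define
\begin{align*}
\mathcal L_J(\vartheta')&=\tfrac12\,\E\iint\Delta_J\{\beta_0(t)+f_1(t)-\beta_0(s)-f_2(s)\}^2\,dQ_1\,dQ_2,\\
\mathcal R_J(\vartheta')&=\E\iint\Delta_J\{f_1(t)-f_2(s)\}^2\,dQ_1\,dQ_2 .
\end{align*}
By the conditioning argument of Lemma~\ref{L2} and Assumption~\ref{A2}, the expected criterion at the true $\psi$ is $\mathcal L_J(\vartheta')-\mathcal L_J(0)$. The empirical criterion differs from it by $O_p(d_n^{7/2}n^{-1/2})=o_p(1)$, uniformly over $|\vartheta'|\le d_n$. Since $\beta_0$ has bounded variation, the triangle inequality gives $|(2\mathcal L_J)^{1/2}-\mathcal R_J^{1/2}|\lesssim J^{-1/2}$.

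\medskip
\noindent\textbf{Step 2: Approximation.} Let $\nu_\eta$ be the marginal of $\eta$ under $\nu$. The span of the $g_a$ is dense in $L^2(G+\nu_\eta)$. Indeed, a function orthogonal to all of them defines a finite signed measure whose Laplace transform vanishes on a set accumulating at $\kappa/2>0$. That measure is therefore zero.

Since $\E m(\eta)=0$, centering an approximation of $m$ under $G$ changes it by at most its $L^2(G)$ error. Hence, for every $\varepsilon>0$, some fixed finite-dimensional $\vartheta'$ with $\beta'=\beta$ has $\nu f^2<\varepsilon$. This candidate is feasible for large $n$, and $\mathcal R_J(\vartheta')\le4M_0\varepsilon$ because $p\le M_0$. By Step 1, $\mathcal R_J(\widehat\vartheta)\to0$ in probability.

\medskip
\noindent\textbf{Step 3: Recovering $\beta$.} Fix two points $(t,x_1,z_1)$ and $(s,x_2,z_2)$. Both $m$ and $m'$ have mean zero under $G$. So integrating $f_1-f_2$ against $G(d\eta_1)G(d\eta_2)$ gives $(\beta-\beta')^\top(x_1-x_2)$. By the Cauchy--Schwarz inequality,
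\[
\{(\beta-\beta')^\top(x_1-x_2)\}^2\le[\E\{1/w(\eta)\}]^2\iint(f_1-f_2)^2\,w(\eta_1)w(\eta_2)\,G(d\eta_1)\,G(d\eta_2).
\]
Integrate against $\Delta_J\,d\nu_0\,d\nu_0$ and use (C4). This gives
\[
(\beta-\beta')^\top\Big\{\iint\Delta_J\,(x_1-x_2)(x_1-x_2)^\top d\nu_0\,d\nu_0\Big\}(\beta-\beta')\lesssim\mathcal R_J(\vartheta').
\]
By (C4), the time marginal of $\nu_0$ has a density $p_0\lesssim p$. As in Lemma~\ref{L3}, the matrix in braces converges to $2\int p_0(t)^2\Var_{\nu_0}(x\mid t)\,dt$, which is positive definite by (C4). Hence $|\widehat\beta-\beta|^2\lesssim\mathcal R_J(\widehat\vartheta)\to0$ in probability. \hfill$\square$

\end{document}
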